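# On the Coherence of Random Euclidean Distance Matrices with Unsquared Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix of squared distances between $N$ random points of a cube has bounded rank and bounded coherence. We ask what happens when the distances are not squared. The matrix then has full rank, and each truncation of its SVD has its own coherence. For every exponent $0<\alpha<2$ we determine this coherence, up to constant factors, at all ranks simultaneously. For points filling a $d$-dimensional cube, it stays bounded up to rank $N/\log N$, rises to a peak of order $(\log N)^{\alpha/(d+\alpha)}$, and is asymptotically the largest possible at all higher ranks. We also find the leading constants in the height and location of the peak. For ordinary distances between uniform points of an interval, the height is $(\pi/2+o(1))\sqrt{\log N}$.

## I. Introduction

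Given nodes $p_1,\dots,p_N\in\mathbb R^d$ and an exponent $\alpha>0$, consider the matrix
$$\Delta(i,j)\triangleq|p_i-p_j|^\alpha .$$
For $\alpha=2$ this is the Euclidean distance matrix (EDM) of sensor network localization, whose rank is at most $d+2$. Kalogerias and Petropulu [1] proved that its coherence is bounded independently of $N$ when the node coordinates are i.i.d., bounded and atomless. For $0<\alpha<2$, and in particular for the distances themselves, $\Delta$ is invertible. Low rank methods must then work with a rank-$r$ truncation, and the coherence of that truncation governs their sampling cost [2]–[5]. How far down the spectrum does incoherence survive?

We show that, for nodes filling a set of dimension $s$, the coherence at rank $r$ has order
$$\Phi(r)\triangleq\min\left\{1+\Big(\frac{r\log N}{N}\Big)^{\alpha/s},\ \frac Nr\right\}.\tag{1}$$
Its worst value is thus of order $(\log N)^{\alpha/(s+\alpha)}$, which is $(\log N)^{1/3}$ for ordinary distances in the plane. The growth is caused by small groups of nodes stranded in the largest voids of the sample.

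*Relation to the literature -* The coherence of truncated kernel matrices was examined empirically in [5]. Eigenvectors of unsquared distance matrices were studied by physical arguments and simulation in [6]. The closest rigorous results known to us concern ridge leverage scores [7], [8]. They give only upper bounds on coherence, and they do not reach the ranks at which (1) grows. Section IV makes the comparison precise.

Section II collects definitions and known facts. Section III states and proves the results, and Section IV relates them to earlier work.

## II. Low Rank Truncations and Their Coherence

Fix $0<\alpha<2$. A *charge* is a finitely supported signed measure $w=\sum_jw_j\delta_{x_j}$ on $\mathbb R^d$ with total mass zero. Let $a=a(d,\alpha)>0$ be the constant for which $|x|^\alpha=a\int(1-\cos x\cdot\xi)\,|\xi|^{-d-\alpha}d\xi$. The *energy* of a charge is
$$\mathcal E(w)\triangleq-\sum_{i,j}w_iw_j|x_i-x_j|^\alpha=a\int|\widehat w(\xi)|^2|\xi|^{-d-\alpha}d\xi,\tag{2}$$
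which is a positive definite quadratic form. We identify vectors $w\perp\mathbf 1$ in $\mathbb R^N$ with charges on the nodes. Since $\operatorname{tr}\Delta=0$, (2) gives a classical fact.

**Lemma 1** [9]. *For $N\ge3$ distinct nodes,*
$$\Delta=\sigma_1u_1u_1^T-\sum_{\ell\ge2}\sigma_\ell u_\ell u_\ell^T,$$
*where the $u_\ell$ are orthonormal and $\sigma_1>\sigma_2\ge\dots\ge\sigma_N>0$.*

The rank-$r$ truncation keeps the first $r$ terms, with ties broken arbitrarily. Put
$$P_r\triangleq\sum_{\ell\le r}u_\ell u_\ell^T,\qquad L_r\triangleq\max_iP_r(i,i).$$
Note that $L_r$ is nondecreasing in $r$.

**Definition 1** [2]. The *coherence* $\mu_0(r)$ and the *joint coherence* $\mu_1(r)$ are the least constants for which the truncation satisfies

**A0** $\quad NL_r/r\le\mu_0$,

**A1** $\quad\max_{i,j}|(2u_1u_1^T-P_r)(i,j)|\le\mu_1\sqrt r/N$.

One always has $1\le\mu_0(r)\le N/r$. The upper value means that the column space contains a coordinate vector.

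We will use the seminorm dual to the energy, known in interpolation theory as the native seminorm [10]:
$$[g]\triangleq\sup\Big\{\int g\,dw:\ \mathcal E(w)\le1\Big\},\qquad g:\mathbb R^d\to\mathbb R .$$
It is invariant under isometries and addition of constants, and it is lower semicontinuous under pointwise convergence. Directly from the definition,
$$[g(\cdot/\rho)]=\rho^{-\alpha/2}[g],\qquad|g(x)-g(x')|\le\sqrt2\,[g]\,|x-x'|^{\alpha/2}.\tag{3}$$
By (2) and the Cauchy–Schwarz inequality, it is bounded by a Sobolev norm:
$$[g]\le C\|g\|_{H^{(d+\alpha)/2}}.\tag{4}$$

Write $\mathcal B(x,\rho)$ for a closed ball. Fix a smooth $\chi$ that equals $1$ on $\mathcal B(0,1)$ and is supported in $\mathcal B(0,2)$. If the points $x_j$ are more than $4\rho$ apart, then
$$\Big[\sum_jb_j\chi\big((\cdot-x_j)/\rho\big)\Big]^2\le C\rho^{-\alpha}\sum_jb_j^2.\tag{5}$$
To see this, scale to $\rho=1$ and bound (4) by the $H^{d+1}$ norm, whose square is additive over disjoint supports.

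For the leading constants we need the following case of the Weyl law of Birman and Solomyak.

**Theorem 1** [11]. *Let $f$ be a continuous positive density on $[0,1]^d$. The $r$-th singular value of the operator with kernel $|x-x'|^\alpha$ on $L^2(f\,dx)$ is $(W+o(1))\,r^{-1-\alpha/d}$, where*
$$W\triangleq\frac{a}{(2\pi)^\alpha}\Big(\operatorname{vol}\mathcal B(0,1)\int f^{d/(d+\alpha)}\Big)^{1+\alpha/d}.$$

## III. The Coherence of Unsquared Random EDMs

A probability measure $\nu$ with compact support $S\subset\mathbb R^d$ is *$s$-regular*, for $s>0$, if for some $\kappa\ge1$
$$\kappa^{-1}\rho^s\le\nu(\mathcal B(x,\rho))\le\kappa\rho^s\qquad(x\in S,\ 0<\rho\le1).$$
Examples include densities on a cube that are bounded above and away from zero, uniform measures on spheres, and i.i.d. Cantor coordinates. Positive constants $c,C$ may change from line to line. They, and the constants implicit in $\asymp$, depend only on $\alpha$ and $\nu$.

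**Theorem 2.** *Let $0<\alpha<2$, and let the nodes be i.i.d. with an $s$-regular law. For all large $N$, with probability at least $1-N^{-2}$,*
$$\mu_0(r)\asymp\Phi(r)\quad\text{and}\quad\mu_1(r)\asymp\sqrt r\,\Phi(r)\qquad\text{for all }1\le r\le N.$$
*In particular, $\max_r\mu_0(r)\asymp(\log N)^{\alpha/(s+\alpha)}$.*

The next lemma will supply the stranded groups of nodes.

**Lemma 2.** *Let $A_1,\dots,A_J$ be disjoint Borel sets with Borel subsets $A_j'\subset A_j$, and let $m\ge1$ be an integer. Suppose that $N\nu(A_j')\ge m$ and $N\nu(A_j)\le t$ for all $j$. With probability at least $1-3\sqrt N\exp(-Je^{-t})$, some $A_j$ contains exactly $m$ nodes, all of them in $A_j'$.*

*Proof.* For a Poisson process of intensity $N\nu$, the $J$ events are independent. Each has probability $e^{-N\nu(A_j)}(N\nu(A_j'))^m/m!\ge e^{-t}$. Now condition on the process having $N$ points, an event of probability at least $1/(3\sqrt N)$. ∎

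*Proof of Theorem 2.* The argument has four parts. Throughout,
$$\beta\triangleq\alpha/s,\qquad h\triangleq(\log N/N)^{1/s}.$$

### A. Three properties of the sample

By regularity, a maximal $\rho$-separated subset of $S$ has $\asymp\rho^{-s}$ points for $\rho\le1$. We claim that, with probability at least $1-N^{-2}$, the following hold.

* **E1.** For every $r\le c_1N$ there are $r$ balls of radius $\rho=cr^{-1/s}$, with centers more than $4\rho$ apart, each containing at least $cN/r$ nodes.
* **E2.** For all $i,r\le N$, the ball about $p_i$ of radius $\rho_r\triangleq\max\{r^{-1/s},C_1h\}$ contains at least $cN\rho_r^s$ nodes.
* **E3.** For every integer $1\le m\le c_2\log N$, some ball $\mathcal B(x,2c_3h)$ contains exactly $m$ nodes, all of them in $\mathcal B(x,c_3h)$.

For E1, fix $2r$ such separated balls, each of mass at least $c/r$. If fewer than $r$ of them contain at least $cN/(2r)$ nodes, then some $r$ of them together contain fewer than $cN/2$. By Chernoff's bound this has probability at most $4^re^{-cN/8}$, which is exponentially small if $c_1$ is small.

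For E2, condition on $p_i$. When $C_1$ is large, Chernoff's bound gives failure probability at most $N^{-5}$ for each pair $(i,r)$.

For E3, let $\kappa(2c_3)^s=1/2$ and $c_2=c_3^s/\kappa$. Apply Lemma 2 to $J\asymp N/\log N$ disjoint balls centered in $S$, with $t=\frac12\log N$.

The rest of the proof is deterministic. E1 with $r=2$ gives
$$cN\le\mathbf 1^T\Delta\mathbf 1/N\le\sigma_1\le CN.\tag{6}$$

### B. Characterization of vectors as sampled functions

Let $B\triangleq\sum_\ell\sigma_\ell u_\ell u_\ell^T$ and $\|y\|_-^2\triangleq y^TB^{-1}y$. The following lemma compares this norm with $[\,\cdot\,]$. Its error terms account for the one positive eigenvalue of $\Delta$.

**Lemma 3.** *Assume (6), and let $\gamma\triangleq\min\{\alpha,1\}>\alpha/2$.*

*(a) If $y_i=g(p_i)$ for all $i$, then $\|y\|_-\le[g]+CN^{-1/2}\|y\|_2$.*

*(b) If $\|y\|_-\le1$, then $y_i=g(p_i)+\psi_i$, where $[g]\le1$ and $|\psi_i-\psi_j|\le C|p_i-p_j|^\gamma$.*

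*Proof.* Since $u_1^T\Delta u_1>0$, we have $\mathbf 1^Tu_1\ne0$. So any $z$ with $z^TBz\le1$ can be written as $z=w+tu_1$ with $w\perp\mathbf 1$. By Lemma 1,
$$\mathcal E(w)+\sigma_1(u_1^Tw)^2=\sum_{\ell\ge2}\sigma_\ell(u_\ell^Tz)^2\le1 .$$
Hence $\mathcal E(w)\le1$, and both $|u_1^Tw|$ and $|u_1^Tz|$ are at most $\sigma_1^{-1/2}$. In particular $|t|\le2\sigma_1^{-1/2}$.

In case (a), this gives $y^Tz\le[g]+2\sigma_1^{-1/2}\|y\|_2$. Maximizing over $z$ proves the claim.

In case (b), take $z=B^{-1}y$. Then
$$y=-\Delta w+\psi,\qquad\psi\triangleq(u_1^Tz+u_1^Tw)\,\Delta u_1 .$$
The function $g(x)=-\sum_jw_j|x-p_j|^\alpha$ has $[g]\le1$, by Cauchy–Schwarz for $\mathcal E$. Rows $i$ and $j$ of $\Delta$ differ entrywise by at most $C|p_i-p_j|^\gamma$, and $\|u_1\|_1\le\sqrt N$. Together with (6), this gives the bound on $\psi$. ∎

Next, cap the spectrum at a level $\lambda>0$:
$$M_\lambda\triangleq\sum_\ell\min\{\sigma_\ell,\lambda\}\,u_\ell u_\ell^T,\qquad V(\lambda)\triangleq\max_iM_\lambda(i,i).$$
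For $\lambda\ge\sigma_r$ we have $\sigma_rP_r\preceq M_\lambda$, so
$$L_r\le V(\lambda)/\sigma_r.\tag{7}$$
Also $M_\lambda^2\preceq\lambda M_\lambda$ and $M_\lambda B^{-1}M_\lambda\preceq M_\lambda$. Therefore $y=M_\lambda e_i/M_\lambda(i,i)^{1/2}$ satisfies
$$y_i^2=M_\lambda(i,i),\qquad\|y\|_2^2\le\lambda,\qquad\|y\|_-\le1.\tag{8}$$
Suppose that $\mathcal B(p_i,\rho)$ contains at least $m$ nodes. At one of them, $y_j^2\le\lambda/m$. Lemma 3(b) and (3) give $|y_i-y_j|\le C\rho^{\alpha/2}$, and so
$$M_\lambda(i,i)\le2\lambda/m+C\rho^\alpha.\tag{9}$$

### C. Bounding $\sigma_r$

We show that
$$\sigma_r\le CNr^{-1-\beta}\quad(r\le N),\qquad\sigma_r\ge cNr^{-1-\beta}\quad(r\le c_1N).\tag{10}$$

For $r<4$, the upper bound follows from (6). Otherwise, partition $S$ into at most $r/4$ cells of diameter at most $Cr^{-1/s}$. Apply (9) to each node, with $m$ the number of nodes in its cell, and sum:
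$$r\sigma_r\le\operatorname{tr}M_{\sigma_r}\le r\sigma_r/2+CNr^{-\beta}.$$
This proves the upper bound.

For the lower bound, sample at the nodes the functions in (5) built on the balls of E1. The resulting vectors $y$ form an $r$-dimensional space, on which $\|y\|_2^2\ge c(N/r)\sum_jb_j^2$. By (5) and Lemma 3(a),
$$\|y\|_-^2\le Cr^{1+\beta}N^{-1}\|y\|_2^2$$
on this space. The min–max principle for $B^{-1}$ gives the lower bound.

### D. Putting the pieces together

*Upper bound.* From (9), E2 and (10), we get $V(\sigma_r)\le C(r^{-\beta}+h^\alpha)$. For $r\le c_1N$, (7) and (10) then give
$$\mu_0(r)\le C(1+r^\beta h^\alpha).$$
For $r>c_1N$ the same bound is trivial, because $\mu_0(r)\le N/r$. Hence $\mu_0(r)\le C\Phi(r)$ for all $r$.

*Lower bound.* If $y$ is a unit vector supported on $m$ coordinates and $M\succeq0$, then
$$y^TMy\le m\max_iM(i,i),\tag{11}$$
since the norm of a positive semidefinite principal block is at most its trace.

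Let $y$ be the normalized indicator of the $m$ nodes in E3. It is the sample of $m^{-1/2}\chi((\cdot-x)/(c_3h))$. By Lemma 3(a), $\|y\|_-^2\le C_2/(mh^\alpha)$, and therefore
$$1-y^TP_ry\le\sigma_r\|y\|_-^2\le C_2\sigma_r/(mh^\alpha).$$
Choose $m=\lceil2C_2\sigma_r/h^\alpha\rceil$. By (10),
$$\sigma_r/h^\alpha\le C\log N\,\big(N/(r\log N)\big)^{1+\beta},$$
so E3 allows this choice when $r\ge C_3N/\log N$. Then (11) gives $L_r\ge1/(2m)$, and (10) gives
$$\mu_0(r)\ge c\min\{r^\beta h^\alpha,\ N/r\}.$$
Since $\mu_0(r)\ge1$, and $\Phi(r)\le C$ for the remaining $r$, we conclude that $\mu_0(r)\ge c\,\Phi(r)$ for all $r$.

*Joint coherence.* Let $e$ be the largest modulus of an entry of $2u_1u_1^T-P_r$. Cauchy–Schwarz gives $e\le L_r$. The diagonal gives $e\ge L_r-2L_1\ge L_r-C/N$, and the Frobenius norm gives $e\ge1/N$. Thus $e\asymp L_r$, that is, $\mu_1(r)\asymp\sqrt r\,\mu_0(r)$. ∎

When the nodes have a density on a cube, the peak can be located exactly. Voids near the boundary compete with interior ones, so we need one constant for each kind of face. For $0\le k\le d$, let $\mathcal C_k\triangleq\mathbb R^k\times[0,\infty)^{d-k}$ and
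$$\Gamma_k\triangleq\sup\big\{g(x)^2:\ x\in\mathcal C_k,\ [g]\le1,\ \operatorname{vol}(\mathcal C_k\cap\{g\ne0\})\le1\big\}.$$
This is positive by (5). It is finite by (3), because $g$ must vanish at some point within bounded distance of $x$. By scaling, allowing volume $v$ multiplies the supremum by $v^{\alpha/d}$.

Below, "whp" means with probability tending to one. We write $\sim$ when a ratio tends to one in probability, and $\ll$ when it tends to zero.

**Theorem 3.** *Let $0<\alpha<2$, and let the nodes be i.i.d. with a continuous positive density $f$ on $Q=[0,1]^d$, so that $\beta=\alpha/d$. Define*
$$\Gamma\triangleq\max_F\ \Gamma_k\Big(\frac{k}{d\,f_F}\Big)^\beta,\qquad\theta\triangleq\frac\Gamma W,\qquad r_*\triangleq\frac{N}{(\theta\log^\beta N)^{1/(1+\beta)}},$$
*where $F$ ranges over the closed faces of $Q$ of dimension $k\ge1$, including $Q$ itself, and $f_F\triangleq\min_Ff$. Then:*

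1. *If $N/\log N\ll r\ll r_*$, then $\mu_0(r)\sim\theta\,(r\log N/N)^\beta$.*
2. *If $r\ge(1+\varepsilon)r_*$ for a fixed $\varepsilon>0$, then $\mu_0(r)\sim N/r$.*
3. *Every rank that maximizes $\mu_0$ is $\sim r_*$, and*
$$\max_r\mu_0(r)\sim\frac N{r_*}=\theta^{d/(d+\alpha)}(\log N)^{\alpha/(d+\alpha)}.$$

*Proof.* When a face $F$ of dimension $k$ is under consideration, we apply a symmetry of the cube so that $F=[0,1]^k\times\{0\}$ and $Q\subset\mathcal C_k$.

*Step 1: the singular values.* We show that
$$\sigma_r\sim WNr^{-1-\beta}\qquad(1\ll r\ll N).\tag{12}$$
Let $\phi(x)=\delta_x-\delta_0$, in the Hilbert completion of the charges under $\mathcal E$. Let $T=\mathbb E\,\phi(p_1)\otimes\phi(p_1)$, and let $T_N$ be the corresponding empirical average. The kernel
$$\langle\phi(x),\phi(x')\rangle=|x|^\alpha+|x'|^\alpha-|x-x'|^\alpha$$
differs from $-|x-x'|^\alpha$ by rank two, which shifts the indices of singular values by at most two. So the eigenvalues of $T$ satisfy $\lambda_r(T)\sim Wr^{-1-\beta}$ by Theorem 1, and it suffices to prove $\lambda_r(T_N)\sim\lambda_r(T)$.

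Put $\tau=r^{-1-\beta}$ and $R=(T+\tau)^{-1/2}$. For $x\in Q$, let $\bar\phi$ be the $\nu$-average of $\phi$ over $\mathcal B(x,r^{-1/d})$. Jensen's inequality gives $\bar\phi\otimes\bar\phi\preceq CrT$ and $\|\phi(x)-\bar\phi\|^2\le2r^{-\beta}$. Hence $\|R\phi(x)\|^2\le Cr$, and by independence
$$\mathbb E\,\|R(T_N-T)R\|_{HS}^2\le Cr^2/N=o(r).$$
For fixed $\varepsilon\in(0,1)$, whp at most $j=\lceil\varepsilon r\rceil$ eigenvalues of $R(T_N-T)R$ exceed $\varepsilon$ in modulus. After subtraction of an operator of rank at most $j$, the difference $T_N-T$ then lies between $\pm\varepsilon(T+\tau)$. By min–max,
$$(1-\varepsilon)\lambda_{r+j}(T)-\varepsilon\tau\le\lambda_r(T_N)\le(1+\varepsilon)\lambda_{r-j}(T)+\varepsilon\tau .$$
Letting $\varepsilon\to0$ proves (12).

*Step 2: a sharp form of (9).* We show that, for fixed $\varepsilon>0$ and deterministic $\lambda\ll h^\alpha\log N$,
$$V(\lambda)\le(1+\varepsilon)\Gamma h^\alpha\quad\text{whp}.\tag{13}$$

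Let $F$ be a face of any dimension $k\ge0$. Let $A\subset\mathcal C_k$ be a finite union of closed dyadic cubes with $f_F\operatorname{vol}A>k/d$. There are $O(N^{k/d})$ sets $q+hA\subset Q$ with $q\in F\cap h\mathbb Z^d$. For large $N$, each has expected node count at least $b\log N$, for a fixed $b>k/d$. For $0<\eta<b$, Chernoff's bound shows that the count is below $\eta\log N$ with probability at most $N^{-b+\eta\log(eb/\eta)}$. Hence, for a small $\eta=\eta(F,A)>0$, whp all these sets contain at least $\eta\log N$ nodes. Call this event $\mathcal G(F,A)$.

Suppose that (13) fails. There are only countably many pairs $(F,A)$. We can therefore select a sequence of configurations, with $N\to\infty$, which satisfy E1 and E2, satisfy each $\mathcal G(F,A)$ eventually, and have a node $p_i$ with $M_\lambda(i,i)>(1+\varepsilon)\Gamma h^\alpha$.

Pass to a subsequence along which each coordinate of $p_i$ is either within $O(h)$ of a fixed endpoint of $[0,1]$, or at distance $\gg h$ from both endpoints. The coordinates of the first kind determine a face $F$, of dimension $k$ say. Choose $q\in F\cap h\mathbb Z^d$ within $O(h)$ of $p_i$, and put $z_j=(p_j-q)/h$. We may assume that $z_i\to x\in\mathcal C_k$.

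Take $y$ from (8) and $g,\psi$ from Lemma 3(b), and define
$$g_N(z)\triangleq h^{-\alpha/2}\big(g(q+hz)+\psi_i\big).$$
Then $[g_N]\le1$. Since $\gamma>\alpha/2$,
$$g_N(z_j)=h^{-\alpha/2}y_j+o(1)\tag{14}$$
uniformly for $z_j$ in any bounded set. The values $g_N(z_i)^2=M_\lambda(i,i)/h^\alpha$ are bounded, by (9) and E2 with $r=N$. By (3) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to some $g_\infty$ with
$$[g_\infty]\le1,\qquad g_\infty(x)^2\ge(1+\varepsilon)\Gamma .$$

The relatively open set $\mathcal C_k\cap\{g_\infty\ne0\}$ must have volume greater than $k/(df_F)$. This follows from the definition of $\Gamma$ if $k\ge1$, and from continuity if $k=0$. So it contains a compact set $A$ of the kind considered above, and $|g_\infty|$ is bounded away from zero on $A$. Eventually $q+hA$ lies in $Q$ and contains at least $\eta\log N$ nodes. By (14), $\|y\|_2^2/(h^\alpha\log N)$ stays bounded away from zero. This contradicts $\|y\|_2^2\le\lambda$ and proves (13).

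*Step 3: functions of bounded support suffice in $\Gamma_k$.* An admissible $g$ has a zero, which we take as the origin for this step. The space $\mathcal H=\{g:[g]<\infty,\ g(0)=0\}$ is the dual of the space of charges, and is thus a Hilbert space. By (2) and the Riesz representation theorem, every $g\in\mathcal H$ has the form
$$g(x)=\int(e^{ix\cdot\xi}-1)G(\xi)\,d\xi,\qquad\int|G|^2|\xi|^{d+\alpha}d\xi\le C[g]^2 .$$
The part $\int_{|\xi|>1}e^{ix\cdot\xi}G\,d\xi$ has $H^{(d+\alpha)/2}$ norm at most $C[g]$. The remainder is smooth. By Cauchy–Schwarz and $0<\alpha<2$, its derivatives of orders $0,\dots,d+1$ are at most $C[g]$ on $\mathcal B(0,2)$.

Hence (4) gives $[\chi g]\le C[g]$, and scaling gives $[\chi(\cdot/n)g]\le C[g]$ for all $n$. These functions converge to $g$ pointwise, and so weakly in $\mathcal H$. By Mazur's lemma, convex combinations of them converge to $g$ in norm. Such combinations have bounded support and vanish wherever $g$ does, as required.

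*Step 4: nearly extremal vectors.* Fix $\varepsilon>0$ and deterministic integers $1\le m\ll\log N$. We show that whp there is a unit vector $y$, supported on $m$ coordinates, with
$$\|y\|_-^2\le\frac{1+\varepsilon}{m\Gamma h^\alpha}.\tag{15}$$

Let $F$ attain the maximum in $\Gamma$. By Step 3 and scaling, there is a $g$ with $[g]\le1$ such that:

* $A=\mathcal C_k\cap\{g\ne0\}$ is bounded, and $f_F\operatorname{vol}A<k/d$;
* $A'=A\cap\{g^2>\Gamma/(1+\varepsilon/2)\}$ has positive volume.

Choose a small patch in the relative interior of $F$ on which $f$ is close to $f_F$. It contains a number of points $q$ of order $h^{-k}$ for which the sets $q+hA$ are disjoint, lie in $Q$, and satisfy
$$N\nu(q+hA)\le(k/d-\delta)\log N,\qquad N\nu(q+hA')\ge m,$$
for a fixed $\delta>0$ and all large $N$. By Lemma 2, whp one of these sets contains exactly $m$ nodes, all in $q+hA'$.

Since $Q\subset q+h\mathcal C_k$, the function $g((\cdot-q)/h)$ vanishes at every other node. Its seminorm is at most $h^{-\alpha/2}$, and its sample has squared Euclidean norm at least $m\Gamma/(1+\varepsilon/2)$. Normalizing the sample and applying Lemma 3(a) gives (15).

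*Step 5: conclusion.* Let $N/\log N\ll r\ll N$ and $t\triangleq(r_*/r)^{1+\beta}$. Then $t\ll\log N$, and (12) reads $\sigma_r\sim t\Gamma h^\alpha$. We claim that, for every fixed $\delta>0$, whp
$$\frac{1-o(1)}{\lceil(1+\delta)t\rceil}\le L_r\le\frac{1+o(1)}{t}.\tag{16}$$
The upper bound follows from (7) and (13) with $\lambda=2t\Gamma h^\alpha$.

For the lower bound, put $m=\lceil(1+\delta)t\rceil$ and $v=m\Gamma h^\alpha$, and take $y$ from (15). Given the nodes, let $X$ equal $\min\{\sigma_\ell/v,\,1/\varepsilon\}$ with probability $(u_\ell^Ty)^2$. By (11), (13) and (15), whp
$$\mathbb EX=\frac{y^TM_{v/\varepsilon}\,y}{v}\le1+\varepsilon,\qquad\mathbb EX^{-1}\le v\|y\|_-^2+\varepsilon\le1+2\varepsilon .$$
Adding these gives $\mathbb E[(X-1)^2/X]\le3\varepsilon$. Whp $\sigma_r/v\le\zeta\triangleq(1+\delta/2)^{-1}$, and then
$$1-y^TP_ry\le\mathbb P(X\le\zeta)\le\frac{3\varepsilon}{(1-\zeta)^2}.$$
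Since $\varepsilon$ is arbitrary, (11) gives the lower bound in (16).

Statement 1 is the case $t\to\infty$ of (16). For statement 2, apply (16) at $r=\lceil(1+\varepsilon)r_*\rceil$, with $\delta$ so small that $\lceil(1+\delta)t\rceil=1$. This gives $L_r\sim1$, and monotonicity extends it to all larger ranks.

For statement 3, Theorem 2 gives $\mu_0(r)\le N/(2r_*)$ for all $r\le cr_*$, whp, if $c$ is small. Next, apply (16) on a fine finite grid of values of $r/r_*$ and use the monotonicity of $L_r$. This yields
$$\mu_0(r)\le\big((r/r_*)^\beta+o(1)\big)N/r_*$$
uniformly for $cr_*\le r\le r_*$. For larger $r$ we have $\mu_0(r)\le N/r$. These bounds and statement 2 determine the height and the location of the maximum. ∎

For ordinary distances on the line, the constants are explicit.

**Corollary 1.** *For $d=\alpha=1$, Theorem 3 holds with*
$$\theta=\frac{\pi^2}{4\,(\min f)\big(\int\sqrt f\,\big)^2}.$$
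*In particular, for nodes drawn from $\mathcal U[-1,1]$,*
$$\max_r\mu_0(r)\sim\frac\pi2\sqrt{\log N},\qquad r_*=\frac{2N}{\pi\sqrt{\log N}}.$$

*Proof.* Here $\mathcal E(w)=2\int w((-\infty,x])^2dx$, so $[g]^2=\frac12\int(g')^2$. Suppose that the nearest zeros of $g$ on the two sides of $x$ are at distances $l_1,l_2$, with $l_1+l_2\le1$. Then
$$[g]^2\ge\tfrac12\,g(x)^2\,(l_1^{-1}+l_2^{-1})\ge2g(x)^2,$$
with equality for a symmetric tent of width one. Hence $\Gamma=1/(2\min f)$. Also $a=1/\pi$, so $W=2\pi^{-2}(\int\sqrt f\,)^2$. Finally, rescaling the interval does not change the coherence. ∎

## IV. Discussion Regarding Related Work

For squared distances, the bound of [1] needs only a bounded atomless coordinate law. That hypothesis is not enough for Theorem 2. Take $d=\alpha=1$ and the density $2x$ on $[0,1]$. Then (6) holds whp, so Lemma 3 and the bound $\sigma_r\le CN/r^2$ remain valid. The gap between the two leftmost nodes, multiplied by $\sqrt N$, converges in law to a positive random variable. Hence, with probability at least $0.9$, a bump at the leftmost node $p_i$ gives $\|e_i\|_-^2\le C\sqrt N$. It follows that $L_r\ge1/2$ at some rank $r\asymp N^{3/4}$, where the coherence is of order $N^{1/4}$.

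In [1], as in [2], the bound $\mu_1\le\sqrt r\,\mu_0$ comes from the Cauchy–Schwarz inequality. Theorem 2 shows that for unsquared distances this step loses only a constant factor, at every rank.

Pauwels, Bach and Vert [7] found the asymptotics of population ridge leverage scores. Chen and Yang [8] treated the empirical scores of Matérn kernels at interior points. For i.i.d. data, their relative error bound tends to zero only when the effective rank is $o(\sqrt N)$. Matrix concentration [12] compares empirical and population quantities up to rank of order $N/\log N$, so the bounded part of (1) is to be expected. The main contribution here is the range beyond it, where that comparison fails, together with the matching lower bounds and the sharp peak.

Bogomolny, Bohigas and Schmit [6] derived the power law (12), for $\alpha=1$ and uniform nodes, from a continuum approximation. Step 1 proves it by a relative perturbation argument of a standard kind; see [13] for recent bounds of this type. Their analysis on the line also predicts that individual eigenvectors begin to localize near index $\sqrt N$. Theorem 2 shows that the span of the leading eigenvectors remains incoherent much longer, up to index $N/\log N$.

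Two further ingredients have earlier sources. Testing a native seminorm against bump functions is standard in scattered data approximation [10]. The competition among faces in the definition of $\Gamma$ parallels the one for the covering radius of a random sample in a polytope [14].

## V. Conclusion

Without the squaring, the coherence of a random distance matrix depends on the rank retained and follows the profile (1). It is bounded up to rank $N/\log N$, and its peak is a fractional power of $\log N$. For densities on a cube, the peak occurs at the rank where the leading singular subspace first comes close to containing a coordinate vector. We have not evaluated $\Gamma_k$ in closed form beyond $d=\alpha=1$. The leading constant of $\mu_0(r)$ also remains undetermined for $r=O(N/\log N)$, and it is only bracketed by (16) when $r$ is a fixed fraction of $r_*$.
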